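# Value Preserving Hierarchies for Every Goal in Stochastic Planar Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchy of states and options is useful when it is small, can be built before the task is known, and still represents near-optimal behavior. We prove that such hierarchies exist in planar environments of polynomial growth in which any move can be undone in bounded expected time. This class contains slippery grid worlds with arbitrary walls. For $n$ states and any discount factor, we construct one hierarchy with $\mathrm{poly}(\log n/\varepsilon)$ options per abstract state. Every goal is served, with value loss at most $\varepsilon$ from every state, by $\mathrm{poly}(\log n/\varepsilon)$ of its abstract states. No bottlenecks are assumed. We also show that the result fails in three dimensions, and that any prescribed hierarchy of states supports all goals with a near-linear number of options per level.

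## 1 INTRODUCTION

An agent usually faces many tasks in one environment. Hierarchical reinforcement learning aims to share the work among them: a few skills are prepared for each region, and a new task is solved by choosing a skill in each of a few regions.

Abel et al. (2020) made the quality of such a choice precise by pairing a state abstraction $\phi$ with $\phi$-relative options. They showed that value is preserved when each abstract state has an option resembling the optimal policy. They also bounded the loss of a hierarchy under two assumptions on consecutive levels, which they expected a suitable construction to satisfy.

These conditions concern a single task and do not bound the size of the abstraction. For one task, a single option that runs the optimal policy already preserves value. The difficulty arises when the options must be fixed first. Indeed, in their multitask experiment, options built for some goals of Four Rooms failed on distant goals. This leads to the following question.

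*Can one small hierarchy, fixed before the task is known, preserve value for every goal?*

We answer yes for stochastic planar navigation. For each goal, both the number of abstract states and the number of options in each are polylogarithmic in the size of the environment. Neither depends on the horizon or on the number of exits from a region.

### 1.1 Background

Fix a finite Markov Decision Process (MDP) with $n$ states $\mathcal S$, actions $\mathcal A$, transition function $T$ and discount $\gamma\in(0,1)$. The task with goal $g$ pays one and ends when $g$ is reached. Writing $\tau_g$ for the hitting time,
$$V_g^\pi(s)=\mathbb E^\pi_s[\gamma^{\tau_g}],\qquad V_g^*=\max_\pi V^\pi_g,\qquad d(s,g)=\min_\pi\mathbb E_s^\pi[\tau_g].$$
We identify a state abstraction $\phi$ with a partition of $\mathcal S$. The next two definitions are those of Abel et al. (2020), specialized to deterministic options.

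**Definition 1** ($\phi$-Relative Option): *An option for an abstract state $X$ is a map $X\to\mathcal A$. It can start anywhere in $X$ and ends when the agent leaves $X$.*

Choosing one option per abstract state gives a Markov policy in the ground MDP.

**Definition 2** (Value Loss): *For goal $g$, the loss $L_g(\phi,\mathcal O)$ is the minimum of $\|V_g^*-V_g^\pi\|_\infty$ over the policies $\pi$ obtained in this way from the options $\mathcal O$.*

## 2 RELATED WORK

**State-Action Abstraction.** Lobel and Parr (2024) sharpen a loss bound for $\phi$-relative options, and Cipollone et al. (2025) give conditions under which such options realize an abstract model. Both assume that suitable options exist. Hauskrecht et al. (1998) and Parr (1998) construct reusable policies for a region by covering the possible values of its exits. Their worst-case counts are exponential in the number of exits, which is large for a region of open space.

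**Hierarchical Abstraction.** Hierarchies for all goals of a stochastic environment were proposed by Kaelbling (1993), Moore et al. (1999) and Isaza et al. (2008). Saxe et al. (2017) obtain a representation of size $O(n\log n)$ on a ring. We know of no earlier worst-case guarantee of both near-linear size and small value loss for stochastic mazes.

**Planar Graphs.** The closest results are deterministic. Thorup (2004) and Klein (2002) approximate planar distances in near-linear space by placing portals on separating paths, and Thorup derives compact routing tables. We use their idea of portals. A routing scheme, however, may choose a portal for each start-goal pair and remember it en route. An abstraction must supply one Markov policy for all starts, assembled from a few stored pieces, while noise carries the agent back and forth between the pieces.

Our count of goal classes adapts VC-dimension arguments for planar distances (Chepoi et al., 2007; Li and Parter, 2019; Le and Wulff-Nilsen, 2024). Our ordering of states uses the reweighting method of Welzl (1988), the sampling method of Clarkson and Shor (1989), and a counting argument in the manner of Buzaglo et al. (2013). We combine local controllers by generalized policy improvement (Barreto et al., 2017).

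## 3 ANALYSIS: UNIVERSAL HIERARCHIES

We first describe the environments. The constant $c\ge1$ is fixed throughout, and $B\ge2$ is an integer.

**Definition 3** (Navigable MDP): *An MDP is $B$-navigable over a connected graph $G$ on $\mathcal S$, with graph distance* dist, *if:*

1. *every possible transition $s\to s'$ has $\mathrm{dist}(s,s')\le B$;*
2. *$d(x,y)\le B$ whenever $x$ and $y$ are adjacent in $G$;*
3. *every ball of radius $r\ge1$ in $G$ has at most $Br^c$ states.*

*We call the MDP planar if $G$ is planar.*

**Example.** Take any connected grid world, with any walls. Suppose each move succeeds with probability at least $2/3$, and otherwise the agent stays put or slips to a neighboring cell. The slips may vary arbitrarily with the cell and the action. Heading for a target reduces the distance by at least $1/3$ per step in expectation, so $B=5$ and $c=2$ suffice.

Next we say what it means for one hierarchy to serve all goals.

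**Definition 4** (Universal Hierarchy): *A $(K,\varepsilon)$-universal hierarchy is a family of abstract states, any two nested or disjoint, with a set $\mathcal O(X)$ of at most $K$ options for each member $X$, such that:*

1. *if $Y\subseteq X$ are members, every option of $X$ restricts to an option of $Y$;*
2. *for every goal $g$, some partition $\phi_g$ of $\mathcal S$ into at most $K$ members has $L_g(\phi_g,\mathcal O)\le\varepsilon$.*

The first condition says that options are composed of lower-level options. By the second, a task only has to select a few abstract states and one stored option in each.

### 3.1 Main Results

**Theorem 1.** *(Main Result) For every planar $B$-navigable MDP with $n\ge3$ states, every $\gamma\in(0,1)$ and every $\varepsilon\in(0,1/2]$, there is a $(K,\varepsilon)$-universal hierarchy with*
$$K=\left(\frac{B\log n}{\varepsilon}\right)^{O(1)}.$$
*The hierarchy is a binary tree of depth $\lceil\log_2n\rceil$. Given the MDP and $G$, it can be built in time polynomial in the input size, $B$ and $1/\varepsilon$.*

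Each option is stored as two pointers or as one action. Near-optimal policies for all $n$ goals therefore occupy $O(nK)$ words, in place of a table with $n^2$ entries. For each goal, the policy space shrinks from $|\mathcal A|^n$ to at most $K^K$.

The proof has four steps.

1. Concentration lets us replace the MDP by a deterministic problem over nearby waypoints.
2. We split the environment recursively. Seen from the boundary of a piece, the goals inside it that lie in a given band of the environment fall into few classes.
3. We replace a goal by successively coarser class representatives and combine their distances into a single potential. The loss is then paid once per level, however often the agent crosses a boundary.
4. We order the states so that, for every goal, the representative in use changes only a few times along the order. Dyadic blocks of this order are the abstract states.

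The planarity assumption cannot be dropped, even when there is no noise.

**Theorem 2.** *For infinitely many $n$, there are a deterministic, reversible, three-dimensional grid world with $n$ states and a discount factor for which every $(K,1/5)$-universal hierarchy has $K=\Omega(n^{1/9})$.*

These grid worlds satisfy Definition 3 with constant $B$ and $c=3$. All proofs are in Appendix A.

## 4 HIERARCHICAL ABSTRACTION

Theorem 1 chooses its own abstract states. In the hierarchies of Abel et al. (2020), the nested state abstractions may come from a separate algorithm. An option at one level assigns an option of the level below to each abstract state it contains. The loss $L(H_N)$ of a hierarchy of depth $N$ is that of its best top-level policy.

**Theorem 3.** *In the setting of Theorem 1, let any $N$ nested state abstractions be given. They can be equipped with options, the same for all goals, so that:*

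1. *an abstract state containing $t$ ground states has at most $Kt$ options;*
2. *$L(H_N)\le\varepsilon$ for every goal.*

Thus each level has at most $Kn$ options, even if its abstract states are arbitrary scattered sets. The loss does not grow with $N$, and no assumption relating the value functions of consecutive levels is needed.

## 5 DISCUSSION

Planar navigation admits exponentially smaller state-action abstractions for all goals at once, built from one stock of options. The construction uses planarity and the ability to recover from a slip, and it needs no doorways.

The result has limits. We have not optimized the exponent in $K$, which is large, and the abstract states need not be connected. The loss is additive, and the hierarchy is built for a given discount factor from a known model. We do not settle planar MDPs with irreversible transitions, such as cliffs. There a single random outcome can change the value by a constant, so the first step of the proof fails. Whether small universal hierarchies still exist in that setting is open.

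## A Proofs

We use three classical results.

- **Azuma's inequality.** A submartingale with increments bounded by $C$ in absolute value satisfies $\Pr(Z_t-Z_0\le-a)\le e^{-a^2/(2tC^2)}$ for $a>0$.
- **Sauer's lemma.** A family of subsets of a $k$-element set that shatters no five elements has at most $(k+1)^4$ members.
- **Van Kampen's theorem.** Under any continuous map of the complete graph $K_5$ into the plane, two edges with no common endpoint have intersecting images.

### A.1 Proof of Theorem 1

Call a quantity *small* if it is at most $(B\log n/\varepsilon)^{O(1)}$, with an exponent depending only on $c$. We prove a loss of $14\varepsilon$, and rescaling $\varepsilon$ gives the theorem.

The function $d$ satisfies the triangle inequality, so $d(x,y)\le B\,\mathrm{dist}(x,y)\le Bn$. At discount $\gamma_0=1-\varepsilon/(Bn)$, Jensen's inequality gives $V_g^*\ge1-\varepsilon$. Values increase with the discount, so a policy with loss $13\varepsilon$ at $\gamma_0$ has loss at most $14\varepsilon$ at any larger discount. We may therefore assume $\gamma\le\gamma_0$ and prove a loss of $13\varepsilon$.

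Put $H=1/\ln(1/\gamma)\le Bn/\varepsilon$ and $R=H\ln(1/\varepsilon)$, so that $\gamma^R=\varepsilon$. Define the small integers
$$\nu=\lceil64B^4\varepsilon^{-2}\ln(Bn/\varepsilon)\rceil,\qquad \ell=B\nu,\qquad \eta=B\ell+4,\qquad \rho=3B\eta,$$
$$m=\lceil\log_{4/3}(2n)\rceil,\qquad z=\lceil2m\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad k=100mB^2z(z+1).$$
Our working precision is $\delta=\lfloor\varepsilon H/m\rfloor$. In Lemmas 1–6 we assume $\delta\ge k\eta$. This gives
$$4B\le\eta\le\delta\le\varepsilon H,\qquad R/\delta\le z,\qquad \rho\le BR.$$
In the remaining case $H$ is small, and we treat it separately below.

#### From the MDP to walks

Let $u_y(s)$ be the optimal value for goal $y$ when the return is set to zero on leaving the ball of radius $\rho$ around $y$. Thus $u_y(y)=1$ and $u_y=0$ outside the ball. At other states,
$$u_y(s)=\gamma\max_a\sum_{s'}T(s'\mid s,a)\,u_y(s').$$
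When $\mathrm{dist}(x,y)\le\ell$, let $w(x,y)$ be the least integer with $\gamma^{w(x,y)}<u_y(x)$.

To define the *cost* of a walk in $G$, cut it into consecutive segments of at most $\ell$ edges, add up $w(\text{start},\text{end})$ over the segments, and minimize over the ways of cutting. The empty walk costs zero. Let $D(x,y)$ be the least cost of a walk from $x$ to $y$.

**Lemma 1.** *(a) If $\mathrm{dist}(x,y)\le\ell$, then $\mathrm{dist}(x,y)/B\le w(x,y)\le d(x,y)+2$. (b) For all $s$ and $g$, $\gamma^{D(s,g)}\ge V_g^*(s)-5\varepsilon$.*

*Proof.* Under any policy, $d(X_t,y)+t$ is a submartingale, with increments at most $B^2+1\le2B^2$ in absolute value. Under a policy minimizing the expected time to $y$, it is a martingale until $\tau_y$.

(a) Reaching $y$ takes at least $\mathrm{dist}(x,y)/B$ steps, which gives the lower bound. For the upper bound, follow the time-optimal policy and write $d=d(x,y)\le\eta$. Azuma's inequality for the stopped martingale gives
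$$\Pr(\tau_y>2\eta)\le e^{-\eta/(16B^4)}\le(1-\gamma)/2.$$
In $2\eta$ steps the agent cannot leave the ball around $y$. Also $\gamma^d\ge1-\varepsilon\ge1/2$. By Jensen's inequality,
$$u_y(x)\ge\gamma^d-(1-\gamma)/2\ge\gamma^{d+1}.$$
So $w(x,y)$ is well defined and at most $d+2$.

(b) Assume $V_g^*(s)>2\varepsilon$, since otherwise there is nothing to prove. Run an optimal policy for $g$, continuing arbitrarily after $\tau_g$. Divide time into windows of $\nu$ steps. Call a window *bad* if its first and last states $x,y$ satisfy $d(x,y)>(1+\varepsilon)\nu$.

Given $x$, Azuma's inequality and a union bound over $y$ show that a window is bad with probability at most $ne^{-\varepsilon^2\nu/(8B^4)}\le n(Bn/\varepsilon)^{-8}$. Since $R\le(Bn/\varepsilon)^2$, a bad window ends by time $R$ with probability at most $\varepsilon$. Trajectories with $\tau_g>R$ contribute at most $\varepsilon$ to the value. Hence some trajectory reaches $g$ with no bad window and with $\gamma^{\tau_g}\ge V_g^*(s)-2\varepsilon$.

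Join the endpoints of its windows by shortest paths in $G$, each of at most $\ell$ edges. A full window costs at most $(1+\varepsilon)\nu+2\le(1+2\varepsilon)\nu$, and the final partial window costs at most $\eta$. So $D(s,g)\le(1+2\varepsilon)\tau_g+\eta$. The claim follows from $\gamma^\eta\ge1-\varepsilon$ and the inequality $v^{1+2\varepsilon}\ge v-2\varepsilon$ for $v\in[0,1]$. □

By part (a), a walk $\omega$ from $x$ to $y$ with $t$ edges satisfies
$$\mathrm{dist}(x,y)/B\le\mathrm{cost}(\omega)\le2Bt.\tag{1}$$
Splitting one segment in two adds at most $\eta$ to the cost, so
$$\mathrm{cost}(\omega\omega')\le\mathrm{cost}(\omega)+\mathrm{cost}(\omega')\le\mathrm{cost}(\omega\omega')+\eta.\tag{2}$$

Call $F:\mathcal S\to[0,\infty]$ a *potential for $g$* if every $y\ne g$ with $F(y)<\infty$ has a state $y'$ within distance $\ell$ such that $w(y,y')+F(y')\le F(y)$.

For any $F$, put
$$W(s)=\max_y u_y(s)\gamma^{F(y)}.$$
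The policy $\pi_F$ picks a maximizing $y$ at $s$ and takes an optimal action for $u_y$. Ties are broken in a fixed order. If $W(s)=0$ or the chosen $y$ equals $s$, it takes a fixed default action. Note that $\pi_F(s)$ depends only on the values of $F$ within distance $\rho$ of $s$.

**Lemma 2.** *If $F$ is a potential for $g$, then $V_g^{\pi_F}\ge\gamma^F$.*

*Proof.* Let $s\ne g$ have $W(s)>0$. The maximizer is not $s$ itself: if $F(s)<\infty$, then some $y'$ has
$$u_{y'}(s)\gamma^{F(y')}>\gamma^{w(s,y')+F(y')}\ge\gamma^{F(s)}.$$
The Bellman equation for the maximizer now gives $W(s)\le\gamma\,\mathbb E[W(s')]$ under $\pi_F$. This also holds when $W(s)=0$. Iterating until $\tau_g$ and using $W\le1$ yields $V_g^{\pi_F}\ge W\ge\gamma^F$. □

#### Pieces and portals

Fix a breadth-first spanning tree of $G$. The *height* of a state is its distance from the root, and its *band* is $\lfloor\text{height}/(BR)\rfloor$. By (1), the ends of a walk of cost at most $R$ have bands differing by at most one. A *vertical path* is a tree path along which the height is monotone.

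Embed $G$ in the sphere and triangulate each face in a zigzag, allowing loops and parallel edges. Each corner of a face receives at most two diagonals. There are fewer than $2n$ triangles, and each state is a corner of at most $3B$ of them. Walks never use the added edges.

By planar duality, joining triangles across the non-tree edges produces a tree, the *cotree*, of maximum degree three. Any subtree with at least two nodes has an edge whose removal leaves two parts, each with at most $3/4$ of the nodes. Split the cotree recursively in this way, and call the resulting sets of triangles *pieces*. Let a single triangle have itself as its only child, so that all leaves have depth $m$. At most $m$ cotree edges leave any piece.

For a piece $P$, let $G_P$ consist of the corners of its triangles and those of their sides that belong to $G$. Let $D_P(x,y)$ be the least cost of a walk from $x$ to $y$ in $G_P$, or $\infty$ if there is none. By (2), $D_P$ satisfies the triangle inequality. Let $\partial P$ be the set of states that are corners of both a triangle in $P$ and a triangle outside $P$.

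**Lemma 3.** *Each piece $P$ has a set of portals in $\partial P$ with the following properties.*

*(a) At most $100mB^2z$ portals of $P$ lie in any three consecutive bands.*

*(b) Let $P'$ be a child of $P$, let $g\in G_{P'}$, and suppose $D_P(x,g)<\infty$. If $x\in\partial P$ or $D_P(x,g)<D_{P'}(x,g)$, then some portal $p$ of $P'$ satisfies*
$$D_P(x,p)+D_{P'}(p,g)\le D_P(x,g)+2\delta.$$

*Proof.* Consider the edges of the triangulation with exactly one side in $P$. Their endpoints are exactly $\partial P$, and they give every vertex even degree. At most $m$ of them are non-tree edges. The others therefore form a forest with at most $2m$ vertices of odd degree, which splits into at most $m$ tree paths. Each tree path consists of at most two vertical paths. Adding the endpoints of the non-tree edges, we see that $\partial P$ is the union of at most $4m$ vertical paths in $G_P$, some possibly single vertices.

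Take every $\sigma$-th vertex on each path as a portal, starting from one end, where $\sigma=\lfloor\delta/(4B)\rfloor\ge\delta/(8B)$. Three consecutive bands contain at most $4m(3BR/\sigma+1)\le100mB^2z$ portals, which proves (a). By (1), every state of $\partial P$ is joined to a portal within $G_P$ at cost at most $\delta/2$ in each direction.

For (b), take a cheapest walk from $x$ to $g$ in $G_P$. If it has an edge outside $G_{P'}$, let $v$ be the state immediately after the last such edge. Otherwise the hypothesis forces $x\in\partial P$, and we let $v=x$. In both cases $v\in\partial P'$, and the walk from $v$ onward lies in $G_{P'}$. Split the walk at $v$ and insert a detour to a portal of $P'$ and back. By (2), the added cost is at most $\eta+\delta\le2\delta$. □

#### Few classes of goals

**Lemma 4.** *For each piece $P$ and each band, the states of $G_P$ in that band can be divided into at most $(k+1)^5$ classes with the following property. If $g$ and $g'$ share a class and $p$ is a portal of $P$ with $D_P(p,g)\le R$, then*
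$$D_P(p,g')\le D_P(p,g)+\delta.$$

*Proof.* A *test* is a pair $(p,t)$, where $p$ is a portal in the given band or an adjacent one and $t\in\{0,\delta,\dots,z\delta\}$. There are at most $k$ tests.

For each $g$, choose $i\in\{0,\dots,k\}$ such that no test has
$$t+i\eta<D_P(p,g)\le t+(i+1)\eta.$$
Such an $i$ exists because each test excludes at most one value. Say that $g$ *passes* the test if $D_P(p,g)\le t+i\eta$. A test that is failed is thus failed by more than $\eta$. Classify $g$ by $i$ and the set of tests it passes.

The thresholds $t+i\eta$ start at $i\eta\le\delta$, have spacing $\delta$, and extend to at least $R$. This proves the stated inequality.

It remains to count the classes. Fix $i$, and suppose five tests, with portals $p_1,\dots,p_5$ and thresholds $\theta_1,\dots,\theta_5$, are shattered. For each pair $\{a,b\}$, choose $g_{ab}$ passing exactly tests $a$ and $b$ among these five. Draw the edge $ab$ of $K_5$ along cheapest walks in $G_P$ from $p_a$ and $p_b$ to $g_{ab}$.

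By van Kampen's theorem, there are distinct indices $a,b,a',b'$ such that the walk from $p_a$ to $g_{ab}$ meets the walk from $p_{a'}$ to $g_{a'b'}$. They then share a vertex. Exchanging their suffixes there and applying (2) gives
$$D_P(p_a,g_{a'b'})+D_P(p_{a'},g_{ab})\le\theta_a+\theta_{a'}+2\eta.$$
This is impossible, because both tests on the left are failed by more than $\eta$. Sauer's lemma therefore gives at most $(k+1)^4$ classes for each $i$. □

Fix one representative in every class.

#### The potential of a goal

For each goal $g$, fix a triangle with corner $g$. Let $P_0\supseteq\dots\supseteq P_m$ be the pieces containing it, and write $D_j=D_{P_j}$. Thus $D_0=D$.

Put $r_m=g$. For $j=m-1,\dots,1$, let $r_j$ be the representative of the class of $r_{j+1}$ in $P_j$. All these states lie in the band of $g$. Define $F_m(y)=D_m(y,g)$ and, for $0\le j<m$,
$$F_j(y)=\min_{p\text{ portal of }P_{j+1}}\big[D_j(y,p)+D_{j+1}(p,r_{j+1})\big]+4\delta(m-j).$$
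Let $F^g(y)=\min_jF_j(y)$ if this minimum is at most $R$, and $F^g(y)=\infty$ otherwise.

**Lemma 5.** *$F^g$ is a potential for $g$, and $\gamma^{F^g(s)}\ge\gamma^{D(s,g)}-8\varepsilon$ for all $s$.*

*Proof.* Let $y\ne g$ have $F^g(y)=F_j(y)\le R$. Suppose that $j=m$, or that the minimizing portal differs from $y$. Then a cheapest walk from $y$ to $g$, or to that portal, is nonempty. The end of its first segment is the required state $y'$.

The remaining case is that $j<m$ and $y$ is the minimizing portal, so that
$$F_j(y)=D_{j+1}(y,r_{j+1})+4\delta(m-j).$$
We show that $F_{j+1}(y)<F_j(y)$, which rules this case out. For $j+1=m$ this is immediate. Otherwise Lemma 3(b) and then Lemma 4 give
$$F_{j+1}(y)\le D_{j+1}(y,r_{j+2})+2\delta+4\delta(m-j-1)\le F_j(y)-\delta.$$
So $F^g$ is a potential.

Next we claim that, for $1\le j\le m$ and every portal $p$ of $P_j$,
$$D_j(p,r_j)\le D_j(p,g)+3\delta(m-j)\quad\text{whenever the right side is at most }R.\tag{3}$$
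This is clear for $j=m$. For $j<m$, Lemma 3(b) supplies a portal $p'$ of $P_{j+1}$ with $D_j(p,p')+D_{j+1}(p',g)\le D_j(p,g)+2\delta$. The claim for $j+1$ applies to $p'$ and gives
$$D_j(p,r_{j+1})\le D_j(p,g)+2\delta+3\delta(m-j-1)\le R.$$
By Lemma 4, replacing $r_{j+1}$ with $r_j$ adds at most $\delta$. This proves (3).

Now fix $s$ and suppose $D(s,g)+7\delta m\le R$. Let $j$ be largest with $D_j(s,g)=D(s,g)$. If $j=m$, then $F^g(s)\le D(s,g)$. Otherwise Lemma 3(b) and (3) give
$$F_j(s)\le D(s,g)+2\delta+3\delta(m-1)+4\delta m\le D(s,g)+7\delta m.$$
If instead $D(s,g)+7\delta m>R$, then $\gamma^{D(s,g)+7\delta m}<\varepsilon$. In all cases,
$$\gamma^{F^g(s)}\ge\gamma^{D(s,g)+7\delta m}-\varepsilon\ge\gamma^{D(s,g)}-8\varepsilon,$$
since $\delta m\le\varepsilon H$. □

Set $\pi_g=\pi_{F^g}$. Lemmas 1, 2 and 5 show that $\|V_g^*-V_g^{\pi_g}\|_\infty\le13\varepsilon$.

#### Ordering the states

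The *footprint* of a state $s$ is the set of triangles with a corner within distance $\rho$ of $s$. It is connected in the dual graph of the triangulation. Its size is at most the small integer $b=3B\lceil B\rho^c\rceil$. Let $Z(P)$ be the set of states whose footprints meet $P$. These are exactly the states within distance $\rho$ of $G_P$.

**Lemma 6.** *There is a linear order on $\mathcal S$ in which every $Z(P)$ is a union of a small number of intervals.*

*Proof.* A footprint meets the footprints of at most $b^2$ states, counting its own. So we can color the states with $b^2$ colors in such a way that states of one color have disjoint footprints. It suffices to order each color class and concatenate the orders. Fix a color.

Say that $P$ *separates* two states if $Z(P)$ contains exactly one of them. We first show that any $q\ge1$ pieces divide the states of our color into at most $aq$ groups of mutually unseparated states, where $a=2m(18b+1)^4$.

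Delete the cotree edges leaving these pieces. This creates at most $2mq$ connected *parts*, and each of the $q$ pieces is a union of parts. The *trace* of a state is the set of parts that its footprint meets. States with equal traces are not separated, so it is enough to count traces.

Call two parts *linked* if some trace contains both. Consider any $t$ parts, and fix a witnessing state for each linked pair among them. Keep each of these parts independently with probability $1/b$. A pair *survives* if its two parts are exactly the kept parts in its witness's trace. This has probability at least $1/(eb^2)$.

Surviving pairs have distinct witnesses. Their footprints are disjoint and connected, and each meets only its own two kept parts. The graph of surviving pairs is therefore a minor of the planar dual graph, so it has at most three edges per kept part. Taking expectations, the $t$ parts contain at most $3ebt\le9bt$ linked pairs.

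Since this holds for every set of parts, we can order the parts so that each is linked to at most $18b$ later ones. A trace consists of its first part and a subset of those later parts. The traces shatter no five parts, since ten footprints realizing the ten pairs would form a $K_5$ minor. By Sauer's lemma, each part is first in at most $(18b+1)^4$ traces. This gives the bound $aq$.

We now use Welzl's reweighting. Give each piece weight one. While $t\ge2$ states remain, choose two that are separated by the least total weight. Join them by an edge, double the weight of every piece separating them, and discard one of the two.

The separating weight is at most a fraction $8a\ln n/t$ of the total. This is trivial for $t\le a$. Otherwise, sample $q=\lfloor(t-1)/a\rfloor\ge t/(4a)$ pieces independently in proportion to their weights. If every pair were separated by a fraction above $2\ln n/q$, a union bound would give a sample separating all pairs. That contradicts $aq<t$.

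The total weight starts at no more than $2n(m+1)$. It grows by a factor of at most
$$\prod_{t=2}^n\left(1+\frac{8a\ln n}{t}\right)\le\exp(8a\ln^2n).$$
So each piece separates only $O(a\log^2n)$ edges of the resulting spanning tree. Listing the states in depth-first order at most doubles this number. □

#### Assembling the hierarchy

For each goal $g$, give every state $s$ a *label*. If the bands of $s$ and $g$ differ by more than two, the label is *default*. Otherwise let $j$ be largest with $s\in Z(P_j)$. The label is $g$ if $j=m$, and $(P_{j+1},r_{j+1})$ if $j<m$. Order the states by band, and within each band by Lemma 6. The labels have three properties.

*(i) The state and its label determine $\pi_g(s)$.* If $F^g(y)<\infty$, then a walk of cost at most $R$ joins $y$ to a state in the band of $g$. Since $\rho\le BR$, a state with the default label has no such $y$ within distance $\rho$, so it takes the default action.

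The label $g$ determines all of $\pi_g$. The label $(P_{j+1},r_{j+1})$ determines the earlier pieces and representatives, and hence $F_0,\dots,F_j$. The functions $F_i$ with $i>j$ are infinite within distance $\rho$ of $s$, because $s\notin Z(P_{j+1})$. So this label determines $F^g$ on that ball, and with it $\pi_g(s)$.

*(ii) Over all goals, each state receives a small number of labels.* At each depth, $s$ lies in $Z(P)$ for at most $b$ pieces. Each has at most two children. Each child has at most $(k+1)^5$ possible representatives in each of five bands. Besides these labels there are the default and at most $3b$ goal labels.

*(iii) For each goal, the label changes a small number of times along the order.* It can change only at the ends of five bands, or within those bands when membership in one of $Z(P_1),\dots,Z(P_m)$ changes. Lemma 6 bounds the latter changes.

Now consider the postponed case $\delta<k\eta$, in which $R$ is small. Label the states within distance $BR$ of $g$ by $g$, and let $\pi_g$ act optimally there. Give all other states the default label and action. Since $V_g^*\le\varepsilon$ at those other states, the loss is at most $\varepsilon$. Balls of radius $BR$ are small, so (i)–(iii) hold for any order.

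In either case, take the dyadic blocks of the order as the abstract states. By (i), a label that every state of a block $X$ can receive defines an option on $X$. Let $\mathcal O(X)$ consist of these options and the default option. These sets are closed under restriction, and they are small by (ii).

Fix a goal $g$. By (iii), the order splits into a small number of intervals of constant label. Each is a disjoint union of at most $2\lceil\log_2n\rceil$ dyadic blocks. These blocks form $\phi_g$, and on each of them $\pi_g$ is an available option. Hence $L_g(\phi_g,\mathcal O)\le13\varepsilon$.

The construction solves $n$ local MDPs by linear programming, computes shortest paths with integer weights, sorts states into classes, and performs the greedy reweighting. All of this takes polynomial time. □

### A.2 Proof of Theorem 2

Let $N$ be a power of two, let $M$ be an $N\times N$ Hadamard matrix, and put $\Lambda=8N$. Build the following subgraph of $\mathbb Z^3$.

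- For each $x\in\{1,\dots,N\}$, the *center* $(1,3x,0)$ is joined to two floor corridors $\{(i,3x\pm1,0):1\le i\le N\}$.
- For each $g\in\{1,\dots,N\}$, there is a ceiling corridor $\{(g,y,\Lambda):2\le y\le3N+1\}$. Goal $g$ is its first cell.
- For each $x$ and $g$, a vertical shaft joins $(g,3x+M_{xg},0)$ to the ceiling.

There are no other edges. The six moves are deterministic, and a blocked move stays in place. The number of states is $n=\Theta(N^3)$. Set $\gamma=e^{-1/(2\Lambda)}$.

From center $x$, goal $g$ can be reached in at most $\Lambda+4N=3\Lambda/2$ steps, by first moving in direction $M_{xg}$. Suppose a deterministic Markov policy takes any other action there. If it reaches the goal, it never revisits the center. It must then climb to a wrong ceiling corridor, descend, and climb again, which takes at least $3\Lambda$ steps. Its loss is at least $e^{-3/4}-e^{-3/2}>1/5$. So a policy with loss at most $1/5$ for $g$ moves in direction $M_{xg}$ at every center $x$.

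Suppose the columns of $M$ in a set $Y$ agree on $t$ rows. Their sum has squared norm $N|Y|\ge t|Y|^2$. So an option covering $t$ centers is correct for at most $N/t$ of the $N$ goals.

Call a member of a $(K,1/5)$-universal hierarchy *heavy* if it contains at least $N/K$ centers. Minimal heavy members are disjoint, so there are at most $K$ of them. Every $\phi_g$ has a heavy member, which contains a minimal one. By closure under restriction, some option of that minimal member is correct for $g$. There are at most $K^2$ such options, and each is correct for at most $K$ goals. Hence $K^3\ge N$, and $K=\Omega(n^{1/9})$. □

### A.3 Proof of Theorem 3

Use the policies $\pi_g$ and the labels from Appendix A.1, and take $K$ at least as large as the bound in property (ii). For each abstract state $X$ of the given hierarchy, let
$$\mathcal O(X)=\{\pi_g|_X:g\in\mathcal S\}.$$
These sets are closed under restriction, so each option is composed of options from the level below. Every $\pi_g$ is a top-level policy, which gives the bound on the loss.

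To count the options, rank the labels. The default is lowest, then come the labels $(P,r)$ in order of the depth of $P$, and goal labels are highest. We claim that the highest label that $g$ assigns within $X$ determines $\pi_g|_X$.

This is clear for the default and for a goal label. A label $(P_{j+1},r_{j+1})$ determines the band of $g$ and all earlier pieces and representatives. It therefore determines the label of every state whose label is no higher. Property (i) then determines the actions on $X$.

By property (ii), at most $K|X|$ labels ever occur in $X$. Hence $|\mathcal O(X)|\le K|X|$. □
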